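# Shrinkage of Predictive Distributions for Functional Data by Comparison of Linear Predictors

Claude

*Autonomous unpublished manuscript*

*Abstract:* A Gaussian trajectory measured with noise at $m$ random times has a predictive distribution for its first $K$ principal components. Gajardo, Dai and Müller proved that this distribution shrinks in the 2-Wasserstein metric to a point mass at the true trajectory as the design becomes dense. We obtain their theorem from a single variance calculation, which compares the best linear predictor of a score with a Monte Carlo average. The expected squared distance is at most a constant times $K/m$ plus the sum of the omitted eigenvalues, for every $K$ and $m$. This improves their rate and requires neither differentiability nor distinct eigenvalues. A comparison of two quadratic forms gives a bound of the same order when the mean and covariance are estimated. Their convergence results for scores, conditional covariances and sparse functional linear regression also follow.

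## 1. Introduction

### 1.1 Setting and background

Longitudinal data are often modeled as noisy measurements of a random function $X$ on $\mathcal T=[0,1]$. Let $\mu$ and $\Gamma$ be its mean and covariance, and let $\Xi$ be the integral operator with kernel $\Gamma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $\phi_k$. Functional principal component analysis rests on the expansion

$$X^c=X-\mu=\sum_{k\ge1}\xi_k\phi_k,\qquad \xi_k=\langle X^c,\phi_k\rangle,\qquad E\xi_k^2=\lambda_k .$$

For sparse designs, Yao, Müller and Wang (2005) proposed to predict the scores $\xi_k$ by conditional expectations. The effect of denser sampling on the estimation of $\mu$ and $\Gamma$ was studied by Li and Hsing (2010) and Zhang and Wang (2016). Dai, Müller and Tao (2018) studied its effect on predicted scores of derivatives.

Gajardo, Dai and Müller (2021), hereafter GDM, considered the whole conditional law $\mathcal G_K$ of $\sum_{k\le K}\xi_k\phi_k$ given $m$ measurements. Their main shrinkage theorem (GDM, Theorem 3) concerns Gaussian data with continuously differentiable paths and covariance, distinct positive eigenvalues, and a design density bounded below. It states that if $\sum_{k\le K}\lambda_k^{-1}\asymp m^{1-\delta}$ for some $\delta\in(1/2,1)$, then

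$$\mathcal W_2^2(\mathcal G_K,\mathcal A_{X^c})=O_p\Big(m^{-(2\delta-1)}+\sum_{k>K}\lambda_k\Big), \tag{1.1}$$

where $\mathcal A_x$ is the point mass at $x$. Their Theorem 4 gives consistency with estimated population quantities, under five further growth conditions on $K$. The proofs expand the best linear predictor around a quadrature rule. They need moments of spacings, uniform bounds on eigenfunctions and their derivatives, and separate remainder estimates for the conditional mean and covariance.

### 1.2 Approach and outline

No expansion of the best linear predictor is needed, because any competing linear predictor bounds its risk. We take a Monte Carlo average as the competitor. For Gaussian data the minimal risk is also the conditional variance, so one bound controls both the center and the spread of $\mathcal G_K$. The complete proof of (1.1) consists of the first two short arguments in Supplement S2.

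Comparison with a suboptimal predictor is a known device for learning curves in Gaussian process regression. The closest work is the upper bound of Ferrari-Trecate, Williams and Opper (1999); see also Sollich and Halees (2002, Section 3) and Le Gratiet and Garnier (2012). That bound uses eigenfunctions that are orthonormal under the design distribution. Proposition 1 below is a cruder form of the same idea, with importance sampling weights and an arbitrary direction in $L^2$. Our lower bound has the form of that of Opper and Vivarelli (1999). Prediction with an incorrect or estimated covariance was studied by Stein (1988, 1990) and Putter and Young (2001). Our Lemma 1 is an elementary statement of this kind, patterned on Strang's lemma in finite element analysis.

The contribution here is to show that these two comparisons replace the analysis in GDM and give stronger conclusions. Since the direction is arbitrary, we can work directly with estimated eigenfunctions, and eigengaps drop out of the shrinkage theorem.

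Section 2 treats predicted scores. The main result and its estimated version are in Section 3. Section 4 concerns the functional linear model, and Section 5 contains a discussion. All proofs are in the Supplement.

## 2. Predicted Principal Components under Increasingly Dense Sampling

A subject is observed through $\mathbf X=(X(T_j)+\epsilon_j)_{j\le m}$ at times $\mathbf T=(T_1,\dots,T_m)$. We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for the Euclidean norm, and $g(\mathbf T)$ for the vector $(g(T_j))_{j\le m}$. The assumptions are as follows.

**(M1)** The $T_j$ are i.i.d. with density $f\ge m_f>0$ on $\mathcal T$. The $\epsilon_j$ are i.i.d. with mean zero and variance $\sigma^2>0$. The process, the times and the errors are independent.

**(M2)** The process $X$ is measurable and $\Gamma$ is continuous.

Both hold in the setting of GDM. Put

$$\mathbf Z=\mathbf X-\mu(\mathbf T),\qquad \Sigma=\sigma^2I+[\Gamma(T_j,T_l)]_{j,l},\qquad C_0=(\|\Gamma\|_\infty+\sigma^2)/m_f .$$

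Note that $C_0\ge\sigma^2$, since $m_f\le1$.

For $g\in L^2$ and weights $w\in\mathbb R^m$, which may depend on $\mathbf T$, the risk of predicting $\langle X^c,g\rangle$ by $w^T\mathbf Z$ is

$$Q_g(w)=E\big[(\langle X^c,g\rangle-w^T\mathbf Z)^2\mid\mathbf T\big]=\langle g,\Xi g\rangle-2w^T(\Xi g)(\mathbf T)+w^T\Sigma w. \tag{2.1}$$

It is minimized by $w_g=\Sigma^{-1}(\Xi g)(\mathbf T)$. The minimum $v(g)=Q_g(w_g)$ is a quadratic form in $g$ with $0\le v(g)\le\lambda_1\|g\|^2$.

Let $\Lambda_K=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ and $\Phi_K=[\phi_k(T_j)]_{j\le m,\,k\le K}$. The best linear predictors of the scores and their error covariance are

$$\tilde\xi_k=\lambda_k\phi_k(\mathbf T)^T\Sigma^{-1}\mathbf Z=w_{\phi_k}^T\mathbf Z,\qquad \Sigma_K=\Lambda_K-\Lambda_K\Phi_K^T\Sigma^{-1}\Phi_K\Lambda_K .$$

Consequently, for $a\in\mathbb R^K$,

$$E[(\tilde\xi_k-\xi_k)^2\mid\mathbf T]=v(\phi_k),\qquad a^T\Sigma_Ka=v\Big(\sum_{k\le K}a_k\phi_k\Big). \tag{2.2}$$

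**Proposition 1.** *Under (M1) and (M2), $E\,v(g)\le C_0\|g\|^2/m$ for all $g\in L^2$ and $m\ge1$.*

By (2.2), $E(\tilde\xi_k-\xi_k)^2\le C_0/m$ and $E\|\Sigma_K\|_{\rm op}\le C_0K/m$. These bounds contain Propositions 1 and 2 of GDM. There is a companion lower bound.

**Proposition 2.** *Under (M1) and (M2), if $\lambda_k>0$, then for all $g\in L^2$*

$$v(g)\ge\frac{\langle g,\phi_k\rangle^2}{\lambda_k^{-1}+\sigma^{-2}|\phi_k(\mathbf T)|^2}.$$

Now let $\hat\mu$, a symmetric $\hat\Gamma$, and $\hat\sigma^2$ be computed from a training sample $\mathcal F$ of $n$ subjects. The subject to be predicted is independent of $\mathcal F$. We require only a uniform rate for these estimates.

**(E)** $\Delta:=\max\{\|\hat\mu-\mu\|_\infty,\|\hat\Gamma-\Gamma\|_\infty,|\hat\sigma^2-\sigma^2|\}=O_p(r_n)$.

For the estimators and assumptions of GDM, (E) is known to hold with $r_n=a_n+b_n$, for both sparse and dense training samples. The precise statement is in Supplement S1.

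Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the positive eigenvalues of the operator $\hat\Xi$ with kernel $\hat\Gamma$. Its orthonormal eigenfunctions $\hat\phi_k$ are signed so that $\langle\hat\phi_k,\phi_k\rangle\ge0$. If there are fewer than $k$ positive eigenvalues, set $\hat\lambda_k=0$ and $\hat\phi_k=0$. The quantities $\hat\Sigma$, $\hat\xi_k$ and $\hat\Sigma_K$ are obtained by substituting the estimates in the formulas above.

**Theorem 1.** *Assume (M1), (M2) and (E), and let $m=m(n)$ satisfy $mr_n\to0$. Fix $K$ such that $\lambda_1,\dots,\lambda_K$ are positive and simple. Then*

$$|\hat\xi_k-\xi_k|=O_p(m^{-1/2})\quad(k\le K),\qquad \|\hat\Sigma_K-\Sigma_K\|_{\rm op}=O_p(r_n).$$

The first statement removes the term $mr_n$ from Theorem 1 of GDM. The second gives their Theorem 2.

## 3. Shrinkage of Gaussian Predictive Distributions

The predictive interpretation uses one more assumption.

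**(M3)** The process and the errors are jointly Gaussian.

Given $(\mathbf X,\mathbf T)$, the vector $(\xi_k)_{k\le K}$ is then normal with mean $(\tilde\xi_k)_{k\le K}$ and covariance $\Sigma_K$. The $K$-truncated predictive distribution $\mathcal G_K$ is the image of this normal law under $z\mapsto\sum_{k\le K}z_k\phi_k$.

The squared Wasserstein distance $\mathcal W_2^2(\nu,\tau)$ is the infimum of $E\|A-B\|^2$ over couplings $A\sim\nu$, $B\sim\tau$. There is only one coupling with a point mass. Hence, if $\nu$ has mean $m_\nu$ and covariance operator $\Xi_\nu$,

$$\mathcal W_2^2(\nu,\mathcal A_x)=\|m_\nu-x\|^2+\operatorname{tr}\Xi_\nu. \tag{3.1}$$

The following is the main result.

**Theorem 2.** *Under (M1)–(M3), for all $m,K\ge1$,*

$$E\,\mathcal W_2^2(\mathcal G_K,\mathcal A_{X^c})=2\sum_{k\le K}E\,v(\phi_k)+\sum_{k>K}\lambda_k\ \le\ \frac{2C_0K}{m}+\sum_{k>K}\lambda_k. \tag{3.2}$$

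*In particular, if $\sum_{k\le K}\lambda_k^{-1}\asymp m^{1-\delta}$ with $\delta\in(1/2,1)$, then (1.1) holds, even with $m^{-\delta}$ in place of $m^{-(2\delta-1)}$.*

The bound has the exact order when $f\le M_f<\infty$ and $\lambda_K^{-1}=O(m)$, a range that includes every $K$ allowed in (1.1). Indeed, Proposition 2 and Jensen's inequality give $E\,v(\phi_k)\ge(\lambda_k^{-1}+mM_f/\sigma^2)^{-1}$.

For $\lambda_k=k^{-\alpha_0}$ with $\alpha_0>1$, the choice $K\asymp m^{1/\alpha_0}$ yields the rate $m^{-(\alpha_0-1)/\alpha_0}$. The best rate available from (1.1) is $m^{-(\alpha_0-1)/(3\alpha_0+1)}$. For exponentially decaying eigenvalues the two rates are $(\log m)/m$ and $m^{-1/3}$.

The estimated predictive distribution $\hat{\mathcal G}_K$ is the image of $N((\hat\xi_k)_{k\le K},\hat\Sigma_K)$ under $z\mapsto\sum_{k\le K}z_k\hat\phi_k$. Smoothing need not preserve positive semidefiniteness, so in this definition any negative eigenvalues of $\hat\Sigma_K$ are replaced by zero. This changes nothing whenever the unmodified normal law exists.

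**Theorem 3.** *Assume (M1)–(M3). On the event $\Omega=\{\Delta\le\min(1,\sigma^2/(6m))\}$, the matrix $\hat\Sigma$ is invertible and, for every $K\ge1$,*

$$E\big[\mathcal W_2^2(\hat{\mathcal G}_K,\mathcal A_{X^c})\mid\mathcal F\big]\le\frac{12C_0K}{m}+\sum_{k>K}\lambda_k. \tag{3.3}$$

*Hence, if (E) holds and $mr_n\to0$, then for any sequence $K=K(n)$,*

$$\mathcal W_2^2(\hat{\mathcal G}_K,\mathcal A_{X^c})=O_p\Big(\frac Km+\sum_{k>K}\lambda_k\Big).$$

The right side tends to zero as soon as $K\to\infty$ and $K/m\to0$. Both follow from $\sum_{k\le K}\lambda_k^{-1}\asymp m^{1-\delta}$ with $m\to\infty$. We therefore recover Theorem 4 of GDM without its five additional growth conditions.

## 4. Sparse Predictors in the Functional Linear Model

Suppose each training subject also has a response

$$Y_i=\beta_0+\langle X_i^c,\beta\rangle+\epsilon_{iY},$$

where $\beta\in L^2$ and the $\epsilon_{iY}$ are i.i.d. centered normal errors, independent of everything else. The cross-covariance is $C=\Xi\beta$, so $\beta_k=\langle\beta,\phi_k\rangle=\langle C,\phi_k\rangle/\lambda_k$. Write $\boldsymbol\beta_K=(\beta_1,\dots,\beta_K)^T$. The predictive distribution of the truncated linear predictor of subject $i$ is

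$$\mathcal P_{iK}=N(u_i,s_i^2),\qquad u_i=\beta_0+\sum_{k\le K}\beta_k\tilde\xi_{ik},\qquad s_i^2=\boldsymbol\beta_K^T\Sigma_{iK}\boldsymbol\beta_K .$$

Let $\hat C$ be the local linear smoother, with bandwidth $h$, of the products $\{\tilde X_{ij}-\hat\mu(T_{ij})\}Y_i$, where $\tilde X_{ij}$ are the noisy measurements. Put $\hat\beta_0=\bar Y$ and $\hat\beta_k=\langle\hat C,\hat\phi_k\rangle/\hat\lambda_k$. These are the coefficients of the $M$-term slope estimate of GDM for every $M\ge K$. Substitution gives $\hat{\mathcal P}_{iK}=N(\hat u_i,\hat s_i^2)$, where a negative variance is replaced by zero.

**Theorem 4.** *Assume (M1)–(M3) and the conditions of Supplement S1, with a sparse design and $h\asymp n^{-1/3}$. Fix $K$ such that $\lambda_1,\dots,\lambda_K$ are positive and simple. Then*

$$\mathcal W_2(\hat{\mathcal P}_{iK},\mathcal P_{iK})=O_p(r_n),\qquad r_n=a_n+b_n.$$

*If $\boldsymbol\beta_K\ne0$, the same rate holds for the Kolmogorov distance and for the $L^2(\mathbb R)$ distance between the densities. The constants in these $O_p$ bounds do not depend on $i$.*

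The rate $\alpha_n$ in Theorem 5 of GDM is at least a constant multiple of $r_n$, so that theorem follows. The condition $\boldsymbol\beta_K\neq0$ is implicit there, since otherwise $\mathcal P_{iK}$ has no density.

## 5. Discussion

The shrinkage theorem rests on two facts: each score has an unbiased linear estimate with variance of order $1/m$, and the best linear predictor does at least as well. Gaussianity serves only to identify $\mathcal G_K$ as a conditional law. The inequalities (3.2) and (3.3) remain true without it for the normal laws defined by the same formulas.

For estimated predictive distributions we retain the condition $mr_n\to0$ of GDM. We do not address denser sampling of the new subject, nor their Theorems 6 and 7 on the functional linear model.

# Supplement: Assumptions and Proofs

## S1. Assumptions for the Smoothing Estimates

This section is needed only to verify (E) and for Theorem 4. Training subject $i$ has $n_i$ measurements. The design is *sparse* if $2\le n_i\le N_0$, in which case we put $\bar n=1$. It is *dense* if $n_i=\bar n\to\infty$.

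The estimates $\hat\mu$ and $\hat\Gamma$ are local linear smoothers of the pooled measurements and of the pooled off-diagonal raw covariances. They use equal weights per observation, a kernel $\kappa$, and bandwidths $h_\mu$ and $h_G$. The estimate $\hat\sigma^2$ is that of Yao, Müller and Wang (2005, equation (2)).

With $N_p=\sum_in_i(n_i-1)\cdots(n_i-p+1)$, conditions (A1)–(A8) of GDM amount to the following.

1. The kernel $\kappa$ is a symmetric Lipschitz density on $[-1,1]$.
2. The sampling is as in (M1), and $f$ and $f''$ are bounded. The second derivatives of $\mu$ and $\Gamma$ exist and are bounded.
3. Each of $h_\mu$, $h_G$, $\log n/(N_1h_\mu)$, $N_2\log n/N_1^2$, $\log n/(N_2h_G^2)$ and $N_3\log n/(N_2^2h_G)$ tends to zero.
4. For some $\alpha,\gamma>2$, the variables $\|X^c\|_\infty$ and $|\epsilon|$ have finite moments of orders $\alpha$ and $2\gamma$, and

$$\frac{n(N_1h_\mu+N_2h_\mu^2)}{N_1^2}\Big(\frac{\log n}{n}\Big)^{2/\alpha-1}\to\infty,\qquad \frac{n(N_2h_G^2+N_3h_G^3+N_4h_G^4)}{N_2^2}\Big(\frac{\log n}{n}\Big)^{2/\gamma-1}\to\infty .$$

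Under these conditions $\Delta=O(a_n+b_n)$ almost surely, where

$$a_n=h_\mu^2+\Big\{\Big(1+\frac1{\bar nh_\mu}\Big)\frac{\log n}{n}\Big\}^{1/2},\qquad b_n=h_G^2+\Big(1+\frac1{\bar nh_G}\Big)\Big(\frac{\log n}{n}\Big)^{1/2}.$$

This is Theorems 5.1 and 5.2 of Zhang and Wang (2016) for $\hat\mu$ and $\hat\Gamma$, and Proposition 1 of Dai, Müller and Tao (2018) for $\hat\sigma^2$. GDM rely on the same results. They concern only the training sample, and Theorem 2 does not use them.

## S2. Proof of the Main Result

**Proof of Proposition 1.** Let $U_j=g(T_j)Z_j/f(T_j)$. Given $X$, the $U_j$ are i.i.d. with mean $\langle X^c,g\rangle$. Their average $\bar U$ equals $w^T\mathbf Z$ for the weights $w_j=g(T_j)/\{mf(T_j)\}$, which depend only on $\mathbf T$. Since $v(g)\le Q_g(w)$,

$$E\,v(g)\le E(\bar U-\langle X^c,g\rangle)^2=\frac{E\operatorname{var}(U_1\mid X)}m\le\frac{EU_1^2}m=\frac1m\int_0^1\frac{g(t)^2\{\Gamma(t,t)+\sigma^2\}}{f(t)}\,dt\le\frac{C_0\|g\|^2}m.\qquad\square$$

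**Proof of Theorem 2.** By (3.1) and orthonormality,

$$\mathcal W_2^2(\mathcal G_K,\mathcal A_{X^c})=\sum_{k\le K}(\tilde\xi_k-\xi_k)^2+\operatorname{tr}\Sigma_K+\sum_{k>K}\xi_k^2 .$$

By (2.2), each of the first two terms has expectation $\sum_{k\le K}E\,v(\phi_k)$. Proposition 1 now gives (3.2).

Under the stated growth condition, $K\le\lambda_1\sum_{k\le K}\lambda_k^{-1}=O(m^{1-\delta})$. Thus $K/m=O(m^{-\delta})$, and $m^{-\delta}\le m^{-(2\delta-1)}$ because $\delta<1$. Markov's inequality gives (1.1). $\square$

## S3. Auxiliary Results and Remaining Proofs

**Proof of Proposition 2.** Given $\mathbf T$, the variables $\xi_k/\sqrt{\lambda_k},\epsilon_1/\sigma,\dots,\epsilon_m/\sigma$ are orthonormal. Bessel's inequality for $\langle X^c,g\rangle-w^T\mathbf Z$ gives

$$Q_g(w)\ge\lambda_k\{\langle g,\phi_k\rangle-w^T\phi_k(\mathbf T)\}^2+\sigma^2|w|^2 .$$

Write $\langle g,\phi_k\rangle$ as the term in braces plus $w^T\phi_k(\mathbf T)$. The Cauchy–Schwarz inequality then gives $\langle g,\phi_k\rangle^2\le(\lambda_k^{-1}+\sigma^{-2}|\phi_k(\mathbf T)|^2)\,Q_g(w)$. Take $w=w_g$. $\square$

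For the next results, define $\hat Q_g$ by the right side of (2.1) with $\hat\Xi$ and $\hat\Sigma$ in place of $\Xi$ and $\Sigma$. Put

$$\hat w_g=\hat\Sigma^{-1}(\hat\Xi g)(\mathbf T),\qquad \hat v(g)=\hat Q_g(\hat w_g),\qquad \hat L(g)=\hat w_g^T\{\mathbf X-\hat\mu(\mathbf T)\}.$$

Then $\hat\xi_k=\hat L(\hat\phi_k)$ and $a^T\hat\Sigma_Ka=\hat v(\sum_{k\le K}a_k\hat\phi_k)$. Also $\|\hat\Xi-\Xi\|_{\rm op}\le\Delta$, so the min–max principle gives $|\hat\lambda_k-\lambda_k|\le\Delta$ for all $k$.

**Lemma 1.** *Assume (M1) and (M2). On $\Omega$, the matrix $\hat\Sigma$ is positive definite, and with $\eta=3m\Delta/\sigma^2\le1/2$,*

$$|\hat v(g)-v(g)|\le\eta\,v(g)+2\Delta\qquad\text{for all }\|g\|\le1. \tag{S.1}$$

*If $g$ is $\mathcal F$-measurable and $\|g\|\le1$, then on $\Omega$*

$$E\big[\{\hat L(g)-\langle X^c,g\rangle\}^2\mid\mathcal F\big]\le9C_0/m. \tag{S.2}$$

**Proof.** The measurement errors alone contribute $\sigma^2|w|^2$ to the risk, so $Q_g(w)\ge\sigma^2|w|^2$. Comparing the three terms in (2.1) with their estimated versions,

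$$|\hat Q_g(w)-Q_g(w)|\le\Delta\Big(\int|g|+\sum_j|w_j|\Big)^2+\Delta|w|^2\le2\Delta\|g\|^2+3m\Delta|w|^2\le2\Delta\|g\|^2+\eta\,Q_g(w).$$

Taking $g=0$ shows that $\hat\Sigma\succeq\Sigma/2$. Hence $\hat w_g$ minimizes $\hat Q_g$. For $\|g\|\le1$ we have

$$(1-\eta)Q_g-2\Delta\le\hat Q_g\le(1+\eta)Q_g+2\Delta,$$

and minimizing over $w$ gives (S.1). The same inequalities give

$$\tfrac12Q_g(\hat w_g)-2\Delta\le\hat v(g)\le\tfrac32v(g)+2\Delta,\qquad\text{so}\qquad Q_g(\hat w_g)\le3v(g)+8\Delta .$$

Given $(\mathbf T,\mathcal F)$, the mean squared error of $\hat L(g)$ is $Q_g(\hat w_g)$ plus the squared bias

$$\{\hat w_g^T(\hat\mu-\mu)(\mathbf T)\}^2\le m\Delta^2|\hat w_g|^2\le\frac{m\Delta^2}{\sigma^2}Q_g(\hat w_g)\le Q_g(\hat w_g).$$

It is therefore at most $6v(g)+16\Delta$. Average over $\mathbf T$ using Proposition 1, and use $\Delta\le C_0/(6m)$, to obtain (S.2). $\square$

**Proof of Theorem 3.** Work on $\Omega$, where $2\Delta\le C_0/(3m)$. Let $\hat P$ be the orthogonal projection onto the span of $\hat\phi_1,\dots,\hat\phi_K$, and let $(\hat\Sigma_K)_+$ be the positive part of $\hat\Sigma_K$. By (3.1),

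$$\mathcal W_2^2(\hat{\mathcal G}_K,\mathcal A_{X^c})\le\sum_{k\le K}\{\hat L(\hat\phi_k)-\langle X^c,\hat\phi_k\rangle\}^2+\operatorname{tr}(\hat\Sigma_K)_++\|X^c-\hat PX^c\|^2 .$$

We bound the expectation of each term given $\mathcal F$. The first contributes at most $9C_0K/m$, by (S.2).

For the second, let $a_1,\dots,a_K$ be orthonormal eigenvectors of $\hat\Sigma_K$, and put $g_l=\sum_ka_{lk}\hat\phi_k$. By (S.1), the eigenvalue $\hat v(g_l)$ is at most the nonnegative number $\frac32v(g_l)+2\Delta$. Since $v$ is a quadratic form and the matrix $(a_{lk})$ is orthogonal, $\sum_lv(g_l)=\sum_kv(\hat\phi_k)$. Proposition 1 bounds the contribution by $K\{3C_0/(2m)+2\Delta\}\le2C_0K/m$.

For the third, $\langle\hat\phi_k,\Xi\hat\phi_k\rangle\ge\hat\lambda_k-\Delta\ge\lambda_k-2\Delta$. Hence

$$E\big[\|X^c-\hat PX^c\|^2\mid\mathcal F\big]=\sum_{k\ge1}\lambda_k-\sum_{k\le K}\langle\hat\phi_k,\Xi\hat\phi_k\rangle\le\sum_{k>K}\lambda_k+\frac{C_0K}m .$$

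Adding the three bounds gives (3.3). If (E) holds and $mr_n\to0$, then $P(\Omega)\to1$, and Markov's inequality gives the last assertion. $\square$

**Proof of Theorem 1.** We first recall a standard perturbation argument; compare Bosq (2000, Lemma 4.3). If $\Delta<\lambda_k$, then $\hat\phi_k$ is a unit eigenfunction and $\|(\Xi-\lambda_k)\hat\phi_k\|\le2\Delta$. Its component orthogonal to $\phi_k$ thus has norm at most $2\Delta/\delta_k$, where $\delta_k>0$ is the distance from $\lambda_k$ to the rest of the spectrum. With our sign convention,

$$\|\hat\phi_k-\phi_k\|\le2\sqrt2\,\Delta/\delta_k. \tag{S.3}$$

Since $P(\Omega)\to1$, (S.2) and (S.3) yield

$$\hat\xi_k-\xi_k=\{\hat L(\hat\phi_k)-\langle X^c,\hat\phi_k\rangle\}+\langle X^c,\hat\phi_k-\phi_k\rangle=O_p(m^{-1/2}+r_n)=O_p(m^{-1/2}).$$

Next fix a unit vector $a\in\mathbb R^K$, and put $g=\sum_ka_k\phi_k$ and $\hat g=\sum_ka_k\hat\phi_k$. By (S.1) and the bound $0\le v(\cdot)\le\lambda_1\|\cdot\|^2$, on $\Omega$

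$$|a^T(\hat\Sigma_K-\Sigma_K)a|=|\hat v(\hat g)-v(g)|\le\eta\,v(\hat g)+2\Delta+2\lambda_1\|\hat g-g\| .$$

Here $\eta=O_p(mr_n)$, and $v(\hat g)=O_p(1/m)$ by Proposition 1 applied given $\mathcal F$. With (S.3), the right side is $O_p(r_n)$. Polarization gives this rate for each of the $K^2$ entries. $\square$

The last lemma is a routine smoothing bound, also used by GDM. We include a proof, in which the integration by parts follows Nadaraya (1965).

**Lemma 2.** *Under the conditions of Theorem 4, $\|\hat C-C\|=O_p(r_n)$.*

**Proof.** For $p=0,1,2$, put

$$k_{ij,p}(t)=\frac1{N_1h}\,\kappa\Big(\frac{T_{ij}-t}h\Big)\Big(\frac{T_{ij}-t}h\Big)^p,\qquad S_p=\sum_{i,j}k_{ij,p},\qquad R_p=\sum_{i,j}k_{ij,p}\big[\{\tilde X_{ij}-\hat\mu(T_{ij})\}Y_i-C\big].$$

The local linear formula is $\hat C-C=(S_2R_0-S_1R_1)/(S_0S_2-S_1^2)$.

Integrating by parts against the empirical distribution function of the pooled times gives $\|S_p-ES_p\|_\infty=O_p(h^{-1}n^{-1/2})=o_p(1)$. The functions $ES_p$ are bounded. With $f=0$ outside $\mathcal T$ and $h\le1/2$,

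$$ES_0\,ES_2-(ES_1)^2=\frac12\iint(x-y)^2\kappa(x)\kappa(y)f(t+hx)f(t+hy)\,dx\,dy\ge\frac{m_f^2}2\iint_{[0,1]^2}(x-y)^2\kappa(x)\kappa(y)\,dx\,dy>0 .$$

It remains to bound $\|R_0\|$ and $\|R_1\|$.

With $\mu$ in place of $\hat\mu$, $R_p(t)$ is a sum of $n$ independent subject contributions. Its mean is $O(h)$, because $E[\{\tilde X_{ij}-\mu(T_{ij})\}Y_i\mid T_{ij}]=C(T_{ij})$ and $C=\Xi\beta$ is Lipschitz. Its variance is $O(1/(nh))$, because these products have bounded conditional second moments and $n_i\le N_0$. Restoring $\hat\mu$ changes $R_p(t)$ by at most $\Delta\sum_{i,j}k_{ij,0}(t)|Y_i|$, and this last sum has bounded second moment.

All these bounds are uniform in $t$. Hence $\|R_p\|=O_p(n^{-1/3}+r_n)$. Finally, $n^{-1/3}=O(b_n)$ in the sparse case for every choice of $h_G$. $\square$

**Proof of Theorem 4.** Lemma 2, (S.3) and $|\hat\lambda_k-\lambda_k|\le\Delta$ give $\hat\beta_k-\beta_k=O_p(r_n)$ for $1\le k\le K$. Also $\hat\beta_0-\beta_0=O_p(n^{-1/2})$, and

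$$\|\hat\lambda_k\hat\phi_k-\lambda_k\phi_k\|_\infty\le\Delta+\|\Gamma\|_\infty\|\hat\phi_k-\phi_k\|=O_p(r_n).$$

The matrices $\Sigma_i\succeq\sigma^2I$ have order at most $N_0$, and $\|\hat\Sigma_i-\Sigma_i\|_{\rm op}\le(N_0+1)\Delta$. Therefore $\max_i\|\hat\Sigma_i^{-1}-\Sigma_i^{-1}\|_{\rm op}=O_p(r_n)$. Substituting in the definitions gives a single $D_n=O_p(r_n)$ such that, for all $i$,

$$|\hat u_i-u_i|\le D_n(1+|\mathbf Z_i|),\qquad|\hat s_i^2-s_i^2|\le D_n .$$

Here $E|\mathbf Z_i|^2\le N_0(\|\Gamma\|_\infty+\sigma^2)$.

If $\beta_k\neq0$ for some $1\le k\le K$, then (2.2) and Proposition 2 give

$$0<\frac{\beta_k^2}{\lambda_k^{-1}+N_0\|\phi_k\|_\infty^2/\sigma^2}\le s_i^2\le\lambda_1|\boldsymbol\beta_K|^2 .$$

With probability tending to one, all $s_i$ and $\hat s_i$ then lie in a fixed compact interval $J\subset(0,\infty)$.

On $\mathbb R\times J$, the map $(u,s)\mapsto N(u,s^2)$ is Lipschitz in each of the three metrics. For $\mathcal W_2$, the distance is at most $|u-u'|+|s-s'|$, by coupling through one standard normal variable. For the other two, the partial derivatives in $u$ and $s$ of the distribution function are uniformly bounded, and those of the density are bounded in $L^2(\mathbb R)$. This proves the three rates.

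If $\boldsymbol\beta_K=0$, then $s_i=0$ and $\hat s_i\le|\hat{\boldsymbol\beta}_K|\,\|\hat\Sigma_{iK}\|_{\rm op}^{1/2}=O_p(r_n)$ uniformly in $i$. The Wasserstein bound follows in this case as well. $\square$

## References

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer, New York.

Dai, X., Müller, H.-G. and Tao, W. (2018). Derivative principal component analysis for representing the time dynamics of longitudinal and functional data. *Statistica Sinica* 28, 1583–1609.

Ferrari-Trecate, G., Williams, C. K. I. and Opper, M. (1999). Finite-dimensional approximation of Gaussian processes. *Advances in Neural Information Processing Systems* 11, 218–224.

Gajardo, A., Dai, X. and Müller, H.-G. (2021). Predictive distributions and the transition from sparse to dense functional data. arXiv:2109.02236.

Le Gratiet, L. and Garnier, J. (2012). Regularity dependence of the rate of convergence of the learning curve for Gaussian process regression. arXiv:1210.2879.

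Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Annals of Statistics* 38, 3321–3351.

Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory of Probability and Its Applications* 10, 186–190.

Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. *Advances in Neural Information Processing Systems* 11.

Putter, H. and Young, G. A. (2001). On the effect of covariance function estimation on the accuracy of kriging predictors. *Bernoulli* 7, 421–438.

Sollich, P. and Halees, A. (2002). Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation* 14, 1393–1428.

Stein, M. L. (1988). Asymptotically efficient prediction of a random field with a misspecified covariance function. *Annals of Statistics* 16, 55–63.

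Stein, M. L. (1990). Uniform asymptotic optimality of linear predictions of a random field using an incorrect second-order structure. *Annals of Statistics* 18, 850–872.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* 100, 577–590.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Annals of Statistics* 44, 2281–2321.
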